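\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{{\rm e}}

\begin{document}

\title[Feedback asymptotic expansions]{A feedback method for asymptotic
expansion of dual control problems, under moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Monoyios' mean-variance expansion for a control
problem on Wiener space, in which a small drift is added to the Brownian
paths at a quadratic cost. We assume that the payoff has a third moment
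and that its positive part has some exponential moment. These conditions
are missing from the original statement, which is false without them. We
show that they are necessary for every square-integrable payoff, so the
proof covers all cases in which the expansion holds. No regularity of
the payoff is needed. The argument uses the martingale representation
integrand of the payoff as a feedback control, and requires neither
Malliavin calculus nor the Bou\'e-Dupuis formula. It also gives the small
risk aversion expansion of exponential indifference prices in It\^o
process markets, when the moment conditions hold under the minimal
entropy martingale measure.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In this article we give an elementary derivation of the behaviour, for
small $\varepsilon$, of the value
\begin{equation}
p=\sup_{\varphi}\E\left[F\left(W+\varepsilon\int_{0}^{\cdot}
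\varphi_{s}\ud s\right)-\frac12\int_{0}^{T}\Vert\varphi_{t}\Vert^{2}\ud t
\right].
\label{eq:problem}
\end{equation}
Here $W$ is a multi-dimensional Brownian motion, $\varphi$ is adapted to
its filtration, and $F$ is a square-integrable functional of its paths.
Such problems are dual to valuation problems under exponential utility,
with $\varepsilon^{2}$ in the role of the risk aversion. The main result
of Monoyios \cite[Theorem 3.1]{mm13}, which builds on Davis
\cite{davis06}, is the expansion
\begin{equation}
p=\E[F]+\frac12\varepsilon^{2}\E\left[\int_{0}^{T}\Vert\psi_{t}\Vert^{2}
\ud t\right]+O(\varepsilon^{4}),
\label{eq:expansion}
\end{equation}
where $F=\E[F]+\int_{0}^{T}\psi_{t}\cdot\ud W_{t}$. It is stated there
for $F$ satisfying a Lipschitz-type bound and possessing directional
derivatives. The argument differentiates the objective on Wiener space,
derives an equation for the optimal control, and supposes that this
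control has an expansion in powers of $\varepsilon$.

The statement needs a correction. Under the hypotheses of \cite{mm13} the
value can be infinite, and (\ref{eq:expansion}) can fail even when the
value is finite and attained (Examples \ref{ex:right} and
\ref{ex:left}). We prove that, for square-integrable $F$, the expansion
holds \emph{if and only if}
\begin{equation}
\E[|F|^{3}]<\infty\quad\mbox{and}\quad\E[\e^{aF}]<\infty\ \mbox{ for some
$a>0$}.
\label{eq:moments}
\end{equation}
So we obtain every true instance of the original theorem, with the same
remainder and with the regularity hypotheses removed. The exponential
moment conditions which \cite{mm13} later imposes on claims, in its
equation (4.1), imply (\ref{eq:moments}).

The idea is to use $\varepsilon\psi$, the approximate optimiser found in
\cite{davis06,mm13}, but to evaluate it along the \emph{controlled} path.
The expected gain is then exactly twice the expected penalty, and $F$
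never has to be compared at two different paths. With
$\alpha=\varepsilon^{2}$, $\E[F]=0$ and
$A=\int_{0}^{T}\Vert\psi_{t}\Vert^{2}\ud t$, this gives the first of the
bounds
\begin{equation}
\frac{\alpha}{2}\E\left[A\,\e^{\alpha F-\alpha^{2}A/2}\right]\leq p\leq
\frac1\alpha\log\E[\e^{\alpha F}],
\label{eq:sandwich}
\end{equation}
valid under (\ref{eq:moments}) for small $\alpha$. The second is a
classical consequence of the Girsanov theorem and Jensen's inequality.
Both sides equal $\frac12\alpha\E[A]+O(\alpha^{2})$, which is
(\ref{eq:expansion}).

The shortest rigorous route that we know from the existing literature is
to solve (\ref{eq:problem}) exactly and then expand. The upper bound in
(\ref{eq:sandwich}) is an equality, by the formula of Bou\'e and Dupuis
\cite{bd98}, which Hariya and Watanabe \cite{hw21} establish (for
square-integrable controls) whenever $F$ and $\e^{\alpha F}$ are
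integrable. The work then lies in the difficult half of that formula,
where one must steer the Brownian motion close to the law with density
proportional to $\e^{\alpha F}$. Lehec \cite{lehec13}, whose proof is
followed in \cite{hw21}, does this with entropy duality, F\"ollmer's
drift, smooth cylindrical approximations, the Clark-Ocone formula and the
Yamada-Watanabe theorem. Hartmann \cite{hartmann16} uses five successive
approximations of the optimal density, with convergence of the entropy
checked at each one.

Our first contribution is to show that the expansion does not need the
optimal law, nor any entropy computation. Of the ingredients just listed
we keep two of Hartmann's approximations: stopping a drift, and delaying
it. The net gain from our control is the expectation of a non-negative
quantity, so the stopping is removed by monotone convergence, with no
error to estimate. Beyond the martingale representation which defines
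$\psi$, the stochastic analysis used is the Girsanov theorem with
Novikov's criterion, the It\^o isometry, and the standard martingale
moment inequalities. The whole proof consists of Lemmas
\ref{lem:girsanov} and \ref{lem:feedback}, Proposition \ref{prop:bounds}
and two inequalities for the exponential function.

The second contribution is the necessity of (\ref{eq:moments}). The third
is an application to indifference prices, where the control is
constrained and the Bou\'e-Dupuis formula does not give the value. We
obtain the expansion in \cite[Theorem 5.1]{mm13}, assuming
(\ref{eq:moments}) under the minimal entropy martingale measure. Earlier
small risk aversion results include those of Mania and Schweizer
\cite{ms05} and Kallsen and Rheinl\"ander \cite{kr11}. Closest in method
are M\'enass\'e and Tankov \cite{mt15}, who treat a class of bounded
claims in exponential L\'evy models. They bound the price from above with
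a stopped quadratic hedge, a device we borrow, and from below with a
density that is linear in the stopped hedging error.

Section \ref{sec:drifts} contains the two lemmas. In Section
\ref{sec:control} we prove the expansion (Theorem \ref{thm:main}) and,
separately, its converse (Proposition \ref{prop:necessity}). Section
\ref{sec:indifference} deals with indifference prices, and Section
\ref{sec:examples} gives the counterexamples.

\section{Drift perturbations of Brownian functionals on Wiener space}
\label{sec:drifts}

Let $W$ be the coordinate process on $\Omega=C_{0}([0,T];\mathbb R^{m})$,
with Wiener measure $\PP$ and augmented natural filtration
$(\mathcal F_{t})_{0\leq t\leq T}$. For a progressively measurable
$\mathbb R^{m}$-valued process $u$, put
\begin{equation*}
K_{t}(u):=\int_{0}^{t}\Vert u_{s}\Vert^{2}\ud s,\qquad K(u):=K_{T}(u).
\end{equation*}
We call $K(u)$ the \emph{energy} of $u$, and call $u$ a \emph{drift} if
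its energy is almost surely finite. For a drift, $u\cdot W$ is the
stochastic integral, and
\begin{equation*}
W^{u}:=W+\int_{0}^{\cdot}u_{s}\ud s,\qquad\mathcal E(u\cdot W)_{t}:=
\exp\left((u\cdot W)_{t}-\tfrac12K_{t}(u)\right).
\end{equation*}
The stopped drift $u^{n}_{t}:=u_{t}\mathbf 1_{\{K_{t}(u)\leq n\}}$ has
energy at most $n$. On $\{K(u)\leq n\}$ it agrees with $u$, and the two
stochastic integrals agree almost surely. If $K(u)\leq n$ almost surely,
then $\mathcal E(u\cdot W)$ is a martingale by Novikov's criterion, and
\begin{equation}
\E[\mathcal E(u\cdot W)_{T}^{4}]=\E[\mathcal E(4u\cdot W)_{T}\,
\e^{6K(u)}]\leq\e^{6n}.
\label{eq:L4}
\end{equation}
We use the Doob and Burkholder-Davis-Gundy inequalities (see \cite{ry99})
in the following form. For a continuous martingale $M$ null at zero,
\begin{equation}
\E\Big[\sup_{t\leq T}|M_{t}|^{3}\Big]\leq C\,\E\big[[M]_{T}^{3/2}\big]
\leq C'\,\E[|M_{T}|^{3}],
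\label{eq:bdg}
\end{equation}
with universal constants $C,C'$.

The first lemma is a one-sided form of the Girsanov theorem.

\begin{lemma}
\label{lem:girsanov}
For every drift $u$ and every Borel functional $H\geq0$,
\begin{equation*}
\E[\mathcal E(-u\cdot W)_{T}H(W^{u})]\leq\E[H(W)].
\end{equation*}
\end{lemma}

\begin{proof}
With $u^{n}$ in place of $u$ there is equality, by the Girsanov theorem.
Let $n\to\infty$ and apply Fatou's lemma.
\end{proof}

In particular, the law of $W^{u}$ is absolutely continuous with respect
to $\PP$. So $H(W^{u})$ makes sense when $H$ is only defined almost
surely.

The second lemma realises a change of measure by feedback controls. The
use of a delay for this purpose is taken from Hartmann \cite[proof of
Theorem 3]{hartmann16}.

\begin{lemma}[Delayed feedback]
\label{lem:feedback}
Let $H\in L^{2}(\PP)$, and let $b$ be a drift with $K(b)\leq n$. Then
there are drifts $u=u^{(\delta)}$, $\delta>0$, with $K(u)\leq n$ and
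\begin{equation*}
\lim_{\delta\downarrow0}\E\left[H(W^{u})-\tfrac12K(u)\right]=
\E\left[\mathcal E(b\cdot W)_{T}\left(H-\tfrac12K(b)\right)\right].
\end{equation*}
\end{lemma}

\begin{proof}
After a change on a $\mathrm dt\otimes\PP$-null set, $b$ is predictable
for the uncompleted filtration of $W$, so $b_{t}(\omega)$ depends only on
the path $\omega$ up to time $t$. Replacing $b$ by $b^{n}$, we have
$K(b)\leq n$ on every path. Put
$b^{(\delta)}_{t}:=b_{t-\delta}\mathbf 1_{\{t>\delta\}}$, and for
$\omega\in\Omega$ consider the equation
\begin{equation*}
X_{t}=\omega(t)+\int_{0}^{t}b^{(\delta)}_{s}(X)\ud s,\quad0\leq t\leq T.
\end{equation*}
For $t\leq(j+1)\delta$, the right-hand side involves $X$ only on
$[0,j\delta]$. Induction on $j$ therefore gives a unique solution
$X(\omega)$, continuous and adapted. The drift $u:=b^{(\delta)}(X)$ has
$K(u)\leq n$ and $W^{u}=X$.

Let $B:=W-\int_{0}^{\cdot}b^{(\delta)}_{s}\ud s$ and
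$Z^{(\delta)}:=\mathcal E(b^{(\delta)}\cdot W)_{T}$. By uniqueness,
$X(B(\omega))=\omega$. By the Girsanov theorem, $B$ has law $\PP$ under
the measure $Z^{(\delta)}\PP$. Hence the law of $X$ under $\PP$ is
$Z^{(\delta)}\PP$, and
\begin{equation}
\E\left[H(W^{u})-\tfrac12K(u)\right]=\E\left[Z^{(\delta)}\left(H-
\tfrac12K(b^{(\delta)})\right)\right].
\label{eq:delayed}
\end{equation}
Translation is continuous in $L^{2}(\mathrm dt)$, so
$K(b^{(\delta)}-b)\to0$ and $K(b^{(\delta)})\to K(b)$, boundedly on
$\Omega$. By the It\^o isometry,
$Z^{(\delta)}\to\mathcal E(b\cdot W)_{T}$ in probability, and then in
$L^{2}$ by (\ref{eq:L4}). So we may pass to the limit in
(\ref{eq:delayed}).
\end{proof}

\section{Feedback asymptotics of the control problem}
\label{sec:control}

Fix $F\in L^{2}(\PP)$, with martingale representation
\begin{equation*}
F=\E[F]+(\psi\cdot W)_{T},\qquad A:=K(\psi)\in L^{1}(\PP).
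\end{equation*}
As in \cite{mm13}, the set $\mathcal A$ of admissible controls consists
of the drifts $\varphi$ for which
$\mathcal E(|\varepsilon|\varphi\cdot W)$ is a martingale. It contains
every drift of bounded energy. The objective and the value are
\begin{equation*}
G(\varphi):=\E\left[F(W^{\varepsilon\varphi})-\tfrac12K(\varphi)\right],
\qquad p:=\sup_{\varphi\in\mathcal A}G(\varphi).
\end{equation*}
The supremum is over those controls for which the expectation exists in
$[-\infty,\infty]$. We shall see that under (\ref{eq:moments}), for small
$\varepsilon$, this excludes none. We do not assume that the supremum is
attained.

\begin{theorem}
\label{thm:main}
Suppose that $\E[|F|^{3}]<\infty$ and that $\E[\e^{aF}]<\infty$ for some
$a>0$. Then, as $\varepsilon\to0$,
\begin{equation*}
p=\E[F]+\frac12\varepsilon^{2}\E\left[\int_{0}^{T}\Vert\psi_{t}\Vert^{2}
\ud t\right]+O(\varepsilon^{4}).
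\end{equation*}
\end{theorem}

Adding a constant to $F$ adds the same constant to $p$. For the rest of
this section we therefore take $\E[F]=0$, so that $\E[F^{2}]=\E[A]$. We
write $\alpha:=\varepsilon^{2}>0$. In terms of $u=\varepsilon\varphi$,
\begin{equation}
\alpha G(\varphi)=\E\left[\alpha F(W^{u})-\tfrac12K(u)\right].
\label{eq:scaled}
\end{equation}
Lemma \ref{lem:feedback} with $H=\alpha F$ then shows that, for every
drift $b$ of bounded energy,
\begin{equation}
\alpha p\geq\E\left[\mathcal E(b\cdot W)_{T}\left(\alpha F-\tfrac12K(b)
\right)\right].
\label{eq:test}
\end{equation}

\begin{remark}[Heuristics]
If we could solve $\mathrm dX_{t}=\mathrm dW_{t}+\alpha\psi_{t}(X)\ud t$,
the representation of $F$ along $X$ would read
$F(X)=(\psi(X)\cdot W)_{T}+\alpha A(X)$. The penalty for this control is
$\frac12\alpha A(X)$, which leaves $\frac12\alpha\E[A(X)]$. The lower
bound below is this quantity, written under Wiener measure. Inequality
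(\ref{eq:test}) spares us from solving the equation.
\end{remark}

\begin{proposition}
\label{prop:bounds}
Let $F\in L^{2}(\PP)$ have mean zero.
\begin{itemize}
\item[(i)] For every $\alpha>0$, we have
$p\geq\frac12\alpha\E[A\,\e^{\alpha F-\alpha^{2}A/2}]$.
\item[(ii)] If $\E[\e^{3\alpha F}]<\infty$, then $G(\varphi)$ exists for
every drift $\varphi$, and $\alpha p\leq\log\E[\e^{\alpha F}]$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take $b=\alpha\psi^{n}$ and $Z=\mathcal E(b\cdot W)$. This is a
square-integrable martingale with
$\mathrm dZ_{t}=\alpha Z_{t}\psi^{n}_{t}\cdot\mathrm dW_{t}$, so the
It\^o isometry gives
\begin{equation*}
\E[Z_{T}F]=\alpha\E\left[\int_{0}^{T}Z_{t}\Vert\psi^{n}_{t}\Vert^{2}\ud t
\right]=\alpha\E[Z_{T}K(\psi^{n})].
\end{equation*}
Since $K(b)=\alpha^{2}K(\psi^{n})$, inequality (\ref{eq:test}) becomes
\begin{equation*}
p\geq\frac\alpha2\E[Z_{T}K(\psi^{n})]\geq\frac\alpha2\E\left[A\,
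\e^{\alpha F-\alpha^{2}A/2}\mathbf 1_{\{A\leq n\}}\right].
\end{equation*}
Let $n\to\infty$ and use monotone convergence.

(ii) Let $u=\varepsilon\varphi$, and write $K=K(u)$, $N=(u\cdot W)_{T}$
and $Y=\alpha F(W^{u})-\frac12K$, so that $\alpha G(\varphi)=\E[Y]$.
Using $x\leq\e^{x}$ twice,
\begin{equation*}
3Y+\tfrac12K=\left(3\alpha F(W^{u})-N-\tfrac12K\right)+
\left(N-\tfrac12K\right)\leq\mathcal E(-u\cdot W)_{T}\,
\e^{3\alpha F(W^{u})}+\mathcal E(u\cdot W)_{T}.
\end{equation*}
The right-hand side is integrable by Lemma \ref{lem:girsanov}. So $Y^{+}$
is integrable, and $\E[Y]=-\infty$ if $\E[K]=\infty$. If
$\E[K]<\infty$ then $\E[N]=0$, and Jensen's inequality and Lemma
\ref{lem:girsanov} give
\begin{equation*}
\E[Y]=\E[Y-N]\leq\log\E\left[\mathcal E(-u\cdot W)_{T}\,
\e^{\alpha F(W^{u})}\right]\leq\log\E[\e^{\alpha F}].\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
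For $x\in\mathbb R$ and $y\geq0$ we have
\begin{equation}
\e^{x-y^{2}/2}\geq1-|x|-y,\qquad\e^{x}\leq1+x+\tfrac12x^{2}+
\tfrac16(x^{+})^{3}\e^{x}.
\label{eq:elementary}
\end{equation}
The first inequality follows from $\e^{z}\geq1+z$ when $y\leq2$, and its
right-hand side is negative when $y>2$. The second is Taylor's theorem.
Let $\alpha\leq a/3$, and put $x=\alpha F$ and $y=\alpha\sqrt A$.
Proposition \ref{prop:bounds} and $\log z\leq z-1$ give
\begin{equation*}
-\frac{\alpha^{2}}{2}\E\left[A|F|+A^{3/2}\right]\leq p-\frac\alpha2\E[A]
\leq\frac{\alpha^{2}}{6}\E\left[(F^{+})^{3}\e^{aF/3}\right].
\end{equation*}
The expectation on the right is finite because $\E[\e^{aF}]$ is. The one
on the left is at most a constant times $\E[|F|^{3}]$, by (\ref{eq:bdg})
and H\"older's inequality.
\end{proof}

\subsection{Necessity of the moment conditions}

The proof of the expansion is now complete. The next result shows that no
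case has been lost by assuming (\ref{eq:moments}).

\begin{proposition}
\label{prop:necessity}
If $F\in L^{2}(\PP)$ and (\ref{eq:expansion}) holds as
$\varepsilon\to0$, then $F$ satisfies (\ref{eq:moments}).
\end{proposition}

\begin{proof}
Fix $\alpha>0$ for which $p<\infty$. For $j\in\mathbb N$, put
$c_{j}:=\E[\e^{\alpha(F\wedge j)}]$ and
$Z_{t}:=\E[\e^{\alpha(F\wedge j)}|\mathcal F_{t}]/c_{j}$. This martingale
is bounded and strictly positive, so by martingale representation
$Z=\mathcal E(b\cdot W)$ for some drift $b$. The variables
$Z^{n}:=\mathcal E(b^{n}\cdot W)_{T}$ are values of $Z$ at stopping times,
and converge boundedly to $Z_{T}$. The Girsanov theorem gives
$\frac12\E[Z^{n}K(b^{n})]=\E[Z^{n}\log Z^{n}]$. By (\ref{eq:test}) and
dominated convergence,
\begin{equation*}
\alpha p\geq\lim_{n\to\infty}\E[Z^{n}(\alpha F-\log Z^{n})]=
\E[Z_{T}(\alpha F-\log Z_{T})]\geq\log c_{j}.
\end{equation*}
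Letting $j\to\infty$ shows that $\E[\e^{\alpha F}]<\infty$.

Now let $r(x):=\e^{x}-1-x-\frac12x^{2}$, which has the sign of $x$. For
all small $\alpha$, Proposition \ref{prop:bounds} (ii) gives
\begin{equation*}
\alpha^{-2}\left(p-\tfrac12\alpha\E[A]\right)\leq
\E[\alpha^{-3}r(\alpha F^{+})]-\E[\alpha^{-3}|r(-\alpha F^{-})|].
\end{equation*}
As $\alpha\downarrow0$, the left-hand side is bounded by hypothesis, and
the first term on the right is bounded by (\ref{eq:elementary}). Hence
the last expectation is bounded. Its integrand tends to
$\frac16(F^{-})^{3}$, so $\E[(F^{-})^{3}]<\infty$ by Fatou's lemma.
\end{proof}

\begin{remark}
The first paragraph of this proof recovers the difficult half of the
Bou\'e-Dupuis formula for square-integrable $F$, along the lines of
\cite{hartmann16}. It plays no part in the proof of Theorem
\ref{thm:main}.
\end{remark}

\section{Indifference prices in an It\^o process market}
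\label{sec:indifference}

The same two bounds apply to the constrained problem of \cite[Section
5]{mm13}. That problem is posed directly over measures, so Lemma
\ref{lem:feedback} is not needed.

Let the discounted stock prices $S$ be an It\^o process in the Brownian
filtration. Let $\mathbf M_{f}$, assumed non-empty, be the set of
equivalent local martingale measures with finite entropy relative to
$\PP$, and let $\Q^{0}\in\mathbf M_{f}$ be the one of minimal entropy.
Fix $t\in[0,T]$ and write
$\E^{0}_{t}:=\E^{\Q^{0}}[\,\cdot\,|\mathcal F_{t}]$. For
$\Q\in\mathbf M_{f}$ with density process $Z$ relative to $\Q^{0}$, put
$D^{\Q}:=Z_{T}/Z_{t}$, and define
\begin{equation}
p_{t}(\alpha):=\operatorname*{ess\,sup}_{\Q\in\mathbf M_{f}}\E^{\Q}
\left[\left.F-\frac1\alpha\log D^{\Q}\right|\mathcal F_{t}\right].
\label{eq:price}
\end{equation}
This is the dual form of the exponential indifference price of the claim
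$F$ at risk aversion $\alpha$ (see \cite[Section 4]{mm13}), and we take it
as the definition. For $F\in L^{2}(\Q^{0})$, write the Kunita-Watanabe
decomposition on $[t,T]$ as
\begin{equation*}
\overline F:=F-\E^{0}_{t}[F]=N_{T}+L_{T}.
\end{equation*}
Here $N$ and $L$ are continuous square-integrable $\Q^{0}$-martingales
that vanish on $[0,t]$, $N$ is a stochastic integral with respect to $S$,
and $[S,L]=0$. In the notation of \cite{mm13},
$[L]_{T}=\int_{t}^{T}\Vert\xi^{(0)}_{s}\Vert^{2}\ud s$.

\begin{theorem}
\label{thm:price}
Suppose that $F$ satisfies (\ref{eq:moments}) under $\Q^{0}$. Then there
is an almost surely finite $\mathcal F_{t}$-measurable $C_{t}$ such that
\begin{equation*}
\left|p_{t}(\alpha)-\E^{0}_{t}[F]-\frac\alpha2\E^{0}_{t}\big[[L]_{T}\big]
\right|\leq C_{t}\alpha^{2},\quad0<\alpha\leq a/3.
\end{equation*}
\end{theorem}

\begin{proof}
Put $A:=[L]_{T}$ and $N_{*}:=\sup_{s\leq T}|N_{s}|$. Since
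$[N+L]=[N]+[L]$, inequality (\ref{eq:bdg}) shows that $N_{*}$, $L_{T}$
and $\sqrt A$ lie in $L^{3}(\Q^{0})$.

For the lower bound, let $\tau=\tau_{n}$ be the first time that $|L|+[L]$
reaches $n$, capped at $T$. Let $\Q$ have the bounded density
$\mathcal E(\alpha L)_{\tau}$ relative to $\Q^{0}$. As $[S,L]=0$, we have
$\Q\in\mathbf M_{f}$. By the Girsanov theorem, $N$ and
$L-\alpha[L]_{\cdot\wedge\tau}$ are local $\Q$-martingales. Their
quadratic variations are $\Q$-integrable, so they are martingales. Given
$\mathcal F_{t}$, the variables $\overline F$ and
$\alpha^{-1}\log D^{\Q}$ therefore have the same $\Q$-expectations as
$\alpha[L]_{\tau}$ and $\frac12\alpha[L]_{\tau}$ respectively. Thus
\begin{equation*}
p_{t}(\alpha)-\E^{0}_{t}[F]\geq\frac\alpha2\E^{0}_{t}\big[
\mathcal E(\alpha L)_{\tau}[L]_{\tau}\big].
\end{equation*}
Letting $n\to\infty$, Fatou's lemma and (\ref{eq:elementary}) give
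\begin{equation*}
p_{t}(\alpha)-\E^{0}_{t}[F]\geq\frac\alpha2\E^{0}_{t}[A]-
\frac{\alpha^{2}}{2}\E^{0}_{t}\left[A|L_{T}|+A^{3/2}\right].
\end{equation*}

For the upper bound, let $\sigma$ be the first time that $|N|$ reaches
$1/\alpha$, capped at $T$, and put
$R:=\overline F-N_{\sigma}=L_{T}+N_{T}-N_{\sigma}$. Under any
$\Q\in\mathbf M_{f}$, the process $N_{\cdot\wedge\sigma}$ is a bounded
martingale, and $\alpha R-\log D^{\Q}\leq\e^{\alpha R}/D^{\Q}-1$. The
Bayes rule, (\ref{eq:elementary}) and $\E^{0}_{t}[R]=0$ give
\begin{equation*}
p_{t}(\alpha)-\E^{0}_{t}[F]\leq\frac{\E^{0}_{t}[\e^{\alpha R}]-1}{\alpha}
\leq\frac\alpha2\E^{0}_{t}[R^{2}]+\frac{\alpha^{2}}{6}\E^{0}_{t}\left[
(R^{+})^{3}\e^{\alpha R}\right].
\end{equation*}
Since $N_{T}=N_{\sigma}$ unless $\alpha N_{*}\geq1$, orthogonality yields
\begin{equation*}
\E^{0}_{t}[R^{2}]=\E^{0}_{t}[A]+\E^{0}_{t}[(N_{T}-N_{\sigma})^{2}]\leq
\E^{0}_{t}[A]+4\alpha\E^{0}_{t}[N_{*}^{3}].
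\end{equation*}
Finally, $\alpha R\leq\alpha\overline F+1$. So $\alpha R\leq2$ when
$\alpha\overline F\leq1$, and $R\leq2\overline F$ otherwise. Hence
\begin{equation*}
(R^{+})^{3}\e^{\alpha R}\leq\e^{2}(|\overline F|+N_{*})^{3}+
8\e\,(\overline F^{+})^{3}\e^{a\overline F/3}.
\end{equation*}
The right-hand side does not depend on $\alpha$, and has finite
conditional expectation.
\end{proof}

\begin{remark}
We do not claim that the moment conditions are necessary in Theorem
\ref{thm:price}. By H\"older's inequality they hold whenever $|F|$ has an
exponential moment under $\PP$ and
$\mathrm d\Q^{0}/\mathrm d\PP\in L^{q}(\PP)$ for some $q>1$.
\end{remark}

\section{Examples}
\label{sec:examples}

We show that neither part of (\ref{eq:moments}) follows from
\cite[Assumption 2.1]{mm13}. That assumption has three parts. First,
$F\in L^{2}(\PP)$. Second,
\begin{equation}
|F(W+\Phi)-F(W)|\leq k(W)g(\Vert\Phi\Vert_{\infty}),\quad W,\Phi\in\Omega,
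\label{eq:lipschitz}
\end{equation}
where $k\in L^{2}(\PP)$ and $g:[0,\infty)\to[0,\infty)$ satisfies
$g(r)=O(r)$ as $r\downarrow0$. Third, the derivative of $F$ in each
$C^{1}$ direction $\Phi$ is the integral of $\Phi$ against a finite
(signed) measure $\partial F(W;\cdot)$. We take $m=T=1$ and $F=f(W_{1})$
with $f$ smooth, so the third part holds with
$\partial F=f'(W_{1})\delta_{1}$.

\begin{example}[Infinite value]
\label{ex:right}
Let $f(x)=\e^{x}$. As noted in \cite[Example 6.2]{mm13}, the assumption
holds, with $k=F$ and $g(r)=\e^{r}-1$. The constant control $\varphi=c$
gives $G(\varphi)=\e^{1/2+\varepsilon c}-\frac12c^{2}$, which is unbounded
above in $c$. So $p=\infty$ for every $\varepsilon\neq0$.
\end{example}

\begin{example}[Finite value, but a larger remainder]
\label{ex:left}
Let $f(x)=-\e^{x^{2}/5}$. Then $F$ lies in $L^{2}(\PP)$ but not in
$L^{3}(\PP)$, since $\frac25<\frac12<\frac35$. We have
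$|f'(y)|\leq C\e^{2y^{2}/9}$, and
$y^{2}\leq\frac{11}{10}x^{2}+11r^{2}$ when $|y-x|\leq r$. So
(\ref{eq:lipschitz}) holds with
\begin{equation*}
k=C\exp\left(\tfrac{11}{45}W_{1}^{2}\right)\in L^{2}(\PP),\qquad
g(r)=r\e^{3r^{2}}.
\end{equation*}
Here $\E[F]\leq p\leq0$, yet (\ref{eq:expansion}) fails, by Proposition
\ref{prop:necessity}.

An optimal control exists in this example, so assuming one would not
rescue the original statement. The function
$v(t,x):=\E[\e^{\alpha f(x+W_{1-t})}]$ is smooth, takes values in
$(0,1)$, and is even and decreasing in $|x|$. So $c:=\partial_{x}\log v$
is smooth with $xc(t,x)\leq0$, and for each $\kappa\geq0$ the equation
\begin{equation*}
\mathrm dX_{t}=\kappa c(t,X_{t})\ud t+\mathrm dW_{t},\quad X_{0}=0,
\end{equation*}
has a unique strong solution, which does not explode. Take $\kappa=1$ and
$u_{t}:=c(t,X_{t})$. The processes $\mathcal E(\pm u\cdot W)$ are
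martingales, because the associated changes of drift lead to the
non-exploding equations with $\kappa=2$ and $\kappa=0$. So
$u/\varepsilon\in\mathcal A$. By It\^o's formula,
\begin{equation*}
\log v(t,X_{t})=\log v(0,0)+(u\cdot W)_{t}+\tfrac12K_{t}(u).
\end{equation*}
As $\log v<0$, localisation gives $\E[K(u)]\leq-2\log v(0,0)$. Setting
$t=1$ and using (\ref{eq:scaled}), we obtain
$\alpha G(u/\varepsilon)=\log\E[\e^{\alpha F}]$. This control is optimal,
by Proposition \ref{prop:bounds} (ii) applied to $F-\E[F]$.
\end{example}

\section{Conclusions}

The expansion (\ref{eq:expansion}) depends on the tails of the payoff and
not on its smoothness: for square-integrable $F$ it is equivalent to
(\ref{eq:moments}). To prove it, one uses the martingale representation
integrand as a feedback control and compares the outcome with Jensen's
inequality. The optimal control is never identified. For this reason the
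argument extends to the constrained problem for indifference prices,
under the corresponding moment conditions.

\end{document}
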